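# Complexity forces marginal stability in isotropic random landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supersymmetric counts of stationary points, positive total complexity usually comes with broken supersymmetry and soft modes. We prove a geometric form of this rule for typical samples. It holds for smooth, rotation-invariant systems built from boundedly many Gaussian tensors, with derivative bounds independent of the dimension $N$. Apart from a bounded number of *adiabatic* points, the stationary points with a given spectral gap are an exponentially small fraction of those with the same index and a slightly smaller gap. Hence, whenever the number of minima diverges, almost all of them have a Hessian eigenvalue tending to zero. The adiabatic points are approximated by bounded-degree polynomials in the disorder, and they are the only gapped points that normalized polynomials of degree $o(N)$ can find. The results cover spherical spin glasses, spiked models, nonlinear least squares and non-gradient flows with polynomial covariance. Spin glasses and least squares with no signal and no constant or linear term in the covariance have no adiabatic points, so one gapped point implies exponentially many. For even covariance and no signal, the typical gap is $O((\log N/N)^{1/4})$.

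## 1 Introduction

The number of stationary points of a function $H$ is given by the Kac–Rice integral
$$
\mathcal N=\int dx\,\delta\big(\nabla H(x)\big)\,\big|\det\operatorname{Hess}H(x)\big| .
$$
Without the absolute value this integral is supersymmetric and computes a topological invariant. Kent-Dobias [1] represents the absolute value by a minimal spontaneous breaking of supersymmetry, and obtains from this ansatz the annealed complexity $\lim\frac1N\log\mathbb E\mathcal N$ of several models.

His results for Gaussian fields and for nonlinear least squares share a pattern. The supersymmetric solution has zero complexity. When the total complexity is positive, supersymmetry is broken and the Hessian spectrum reaches zero. His perceptron example is an exception, with a supersymmetric solution of positive complexity. We ask when the pattern is forced, and whether it holds in a typical sample as well as on average.

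There are three lines of evidence. The first is the supersymmetric calculation itself. In the Sherrington–Kirkpatrick model, broken supersymmetry has been tied to a zero mode and to the fragility of states under perturbation [2–4]. These arguments, and their recent quenched extension [5], rely on a saddle point ansatz.

The second is rigorous evaluation of the count. The annealed complexity of spherical spin glasses is known [6], and the second moment method shows that it is typical in some cases [7, 8]. Marginality can then be read off the answer. Each model needs its own calculation. For non-Gaussian energies and non-gradient flows, much of what is known is annealed or uses replicas [9, 10].

The third is dynamical. Algorithms are observed to end in marginal minima, and Ref. [11] takes this as an empirical principle. Huang and Sellke [12] proved that Langevin dynamics finds no stable minimum in bounded time in spherical spin glasses without a field. Sellke [13] used state following to turn low-degree algorithms for pure spherical models into Lipschitz ones.

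We prove the static and dynamic statements for a general class of isotropic systems, without evaluating any complexity. For a landscape on the sphere in this class, let $\mathcal N_k(a)$ count the stationary points of index $k$ with no Hessian eigenvalue in $(-a,a)$. For fixed $0<b<a$ we show that, with probability exponentially close to one,
$$
\mathcal N_k(a)\le C+e^{-cN}\mathcal N_k(b)\qquad\text{for every }k. \tag{1}
$$
The constant $C$ accounts for the adiabatic points, such as the minimum and maximum of a trivial phase.

The proof rotates the disorder into an independent copy and follows the stationary points. Those that lose their gap on the way are exponentially outnumbered by less stable points. Those that keep it with appreciable probability define Lipschitz functions of the disorder. These functions must commute with rotations, and invariant theory leaves room for only boundedly many of them.

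The rotation is the one in the Maurey–Pisier proof of Gaussian concentration [14]. State following along a correlated chain, and the lower bound on the chain's success probability in Section 2.5, come from [12, 13]. Invariant theory has been used to describe low-degree functions of random tensors in [15].

Section 2 states and proves the general theorem. Section 3 applies it to models, and Section 4 discusses its limits. Four standard facts, (A1)–(A4), are stated in Appendix A.

## 2 Rigidity of gapped stationary points

### 2.1 Isotropic systems and the main theorem

We count zeros $z$ of a map $F(z;J)$, where $z$ includes any Lagrange multipliers. Fix constants $L,R,B\ge1$. For each $N$ we make two assumptions.

**(H1) Symmetry.** The group $\mathcal G$ is a product of at most $L$ groups $SO(N_i)$, with $N/L\le N_i\le LN$. The configuration space $\mathcal E$ is an orthogonal sum of at most $L$ spaces, each either some $\mathbb R^{N_i}$ or $\mathbb R$ with the trivial action. The disorder space $\mathcal J$ is an orthogonal sum of at most $L$ blocks, each a tensor product of at most $L$ such spaces. The disorder $J$ is a standard Gaussian vector in $\mathcal J$.

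We write $|\cdot|$ for Euclidean norms. On $\mathcal J$ we also use the normalized injective norm
$$
\|J\|=N^{-1/2}\max_{\text{blocks }T\text{ of }J}\ \max_{|v_j|=1}\langle T,v_1\otimes\cdots\otimes v_p\rangle\le N^{-1/2}|J| .
$$
Lipschitz constants on $\mathcal J$ refer to this norm, and $\Omega^t$ is the closed $t$-neighborhood of $\Omega\subset\mathcal J$. A pair $X=(z,J)$ has norm $\|X\|=|z|+\|J\|$.

**(H2) Smoothness.** The map $F:\mathcal E\times\mathcal J\to\mathcal E$ is $C^2$ and satisfies $F(\gamma z;\gamma J)=\gamma F(z;J)$ for $\gamma\in\mathcal G$. On the ball $\|X\|\le R$, its first and second derivatives have operator norm at most $B$ with respect to the norm of pairs.

The dependence of $F$ on $J$ may be nonlinear, and $F$ need not be a gradient. Constants $C,c>0$ depend only on $L,R,B$, and $C_\delta,c_\delta$ may also depend on $\delta$.

For $0<\delta<1$, the *$\delta$-gapped zeros* form the compact set
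$$
\mathcal M_\delta=\{X:\ F(X)=0,\ \|X\|\le R-\delta,\ \sigma_{\min}(\partial_zF(X))\ge\delta\}.
$$
For $U\subset\mathcal M_\delta$, let $U^\eta$ be the set of zeros of $F$ within distance $\eta$ of $U$. Write $\mathcal N_U(J)=\#\{z:(z,J)\in U\}$. The sensitivity of a map $\mathcal A:\mathcal J\to\mathcal E$ in the Gaussian Sobolev space is $\mathcal D(\mathcal A)=\mathbb E\|D\mathcal A(J)\|_{\rm HS}^2$, with the Euclidean Hilbert–Schmidt norm.

**Theorem 1.** *Assume (H1) and (H2), and fix $\delta$. For large $N$ there are deterministic maps $s_1,\dots,s_m:\mathcal J\to\mathcal E$, with $0\le m\le C_\delta$, that have the properties below. Call a zero of $F(\cdot;J)$ adiabatic if it equals some $s_i(J)$.*

*(a) Each $s_i$ is $C_\delta$-Lipschitz, and $s_i(J)$ is a zero with probability at least $1-e^{-c_\delta N}$. For every $k\ge1$, the map $s_i$ is within $L^2$ distance $C_\delta(k^{-1/2}+e^{-c_\delta N})$ of an equivariant polynomial of degree at most $k$.*

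*(b) Fix $0<\eta\le\delta/(4B)$. For large $N$ and every closed $U\subset\mathcal M_\delta$, the number $\mathcal N'_U$ of non-adiabatic zeros in $U$ satisfies*
$$
\mathcal N'_U(J)\le e^{-c\delta^2\eta^2N}\,\mathcal N_{U^\eta}(J) \tag{2}
$$
*with probability at least $1-e^{-c\delta^2\eta^2N}$. The same inequality holds between the expectations.*

*(c) For every $\mathcal A$, the probability that $\mathcal A(J)$ lies within $\delta/(64B)$ of a non-adiabatic $\delta$-gapped zero is at most*
$$
C_\delta\left(\frac{1+\mathcal D(\mathcal A)}{N}\right)^{1/3}.
$$

A polynomial of degree $k$ has $\mathcal D(\mathcal A)\le k\,\mathbb E|\mathcal A|^2$. Part (c) therefore applies to polynomials of degree $o(N)$ normalized to have bounded second moment. It extends to randomized algorithms by conditioning on the seed.

### 2.2 Continuation of zeros

Put
$$
r=\frac{\delta}{4B},\qquad \Lambda=\frac1r,\qquad \rho=\frac{r}{20\Lambda},\qquad \varepsilon_N=e^{-\rho^2N/128}=e^{-c\delta^4N}.
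$$

**Lemma 2.**

*(i) Zeros within $r$ of $\mathcal M_\delta$ lie in $\mathcal M_{\delta/2}$. Zeros within $r$ of $\mathcal M_{\delta/2}$ lie in $\mathcal M_{\delta/4}$.*

*(ii) If two zeros $(z',J')$ and $(z'',J'')$ are within $r$ of the same point of $\mathcal M_{\delta/2}$, then $|z'-z''|\le\Lambda\|J'-J''\|$.*

*(iii) If $(z,J)\in\mathcal M_{\delta/2}$ and $\|J'-J\|\le r/(2\Lambda)$, there is a unique zero $(z',J')$ with $|z'-z|\le\Lambda\|J'-J\|$. We call it the continuation of $z$.*

*Proof.* Let $X\in\mathcal M_{\delta/2}$ and $T=\partial_zF(X)$. On the $r$-ball about $X$, the matrix $\partial_zF$ differs from $T$ by at most $Br=\delta/4$. This gives (i).

Integrating the derivative of $F$ along the segment between the two zeros gives
$$
\tfrac\delta2|z'-z''|\le|T(z'-z'')|\le\tfrac\delta4|z'-z''|+B\|J'-J''\|,
$$
which is (ii).

For (iii), the map $y\mapsto y-T^{-1}F(y;J')$ is a $\frac12$-contraction on the ball of radius $\Lambda\|J'-J\|$ about $z$. It moves the center by at most half the radius, so it has a unique fixed point there. ∎

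A *sheet* is a compact set $\Omega\subset\mathcal J$ with a map $s:\Omega\to\mathcal E$ such that $(s(J),J)\in\mathcal M_{\delta/2}$ and
$$
|s(J)-s(\tilde J)|\le\Lambda\|J-\tilde J\|\qquad\text{whenever }\|J-\tilde J\|\le3\rho .
$$
Sheets arise by following one zero through a sequence of disorders.

**Lemma 3.** *Fix $z_0\in\mathcal E$, vectors $Y_0,\dots,Y_n\in\mathcal J$ and numbers $b_0,\dots,b_n\in[-1,1]$, with $b_0=0$, $b_n=1$ and $Y_n=0$. Let $\Omega$ be the set of $J$ for which there are $z_1,\dots,z_n$ with*
$$
X_j=(z_j,\,Y_j+b_jJ)\in\mathcal M_{\delta/2}\quad(0\le j\le n),\qquad \|X_{j+1}-X_j\|\le r/4\quad(0\le j<n).
$$
*Then $z_n$ is determined by $J\in\Omega$, and $s(J)=z_n$ defines a sheet.*

*Proof.* The set $\Omega$ is a projection of a compact set. Take chains for $J,\tilde J\in\Omega$ with $\|J-\tilde J\|\le3\rho$. We claim that $|z_j-\tilde z_j|\le\Lambda\|J-\tilde J\|$ for all $j$.

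This is true for $j=0$. If it is true for $j$, then $\|X_j-\tilde X_j\|\le6\Lambda\rho<r/2$. Both $X_{j+1}$ and $\tilde X_{j+1}$ are then within $r$ of $X_j$, and Lemma 2(ii) gives the claim for $j+1$. Taking $\tilde J=J$ gives uniqueness. ∎

Every sheet extends to $\Omega^\rho$. Given $J\in\Omega^\rho$, choose $J_*\in\Omega$ within $\rho$ of it, and let $s(J)$ be the continuation of $s(J_*)$. Suppose that $J,\tilde J\in\Omega^\rho$ are within $\rho$ of each other. Their base points are within $3\rho$, so both continued pairs lie within $8\Lambda\rho<r$ of $(s(J_*),J_*)$. By Lemma 2(ii), the extension is well defined and $|s(J)-s(\tilde J)|\le\Lambda\|J-\tilde J\|$.

We cut the extension off by setting
$$
\hat s(J)=\min\big\{1,\ (2-2\operatorname{dist}(J,\Omega)/\rho)_+\big\}\,s(J),
$$
with $\hat s=0$ outside $\Omega^\rho$. The map $\hat s$ is bounded by $R$. It is Lipschitz on all of $\mathcal J$, with constant $\Lambda+2R/\rho\le C\delta^{-2}$. For $J\in\Omega^{\rho/2}$, the pair $(\hat s(J),J)$ lies in $\mathcal M_{\delta/4}$.

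### 2.3 Symmetries of the sheets

Call a sheet *large* if $\mathbb P(\Omega)\ge\varepsilon_N$. By (A1), a large sheet has
$$
\mathbb P(\Omega^{\rho/4})\ge1-\varepsilon_N. \tag{3}
$$
The definition of a sheet does not involve the symmetry. Large sheets nevertheless inherit it, because $\mathcal G$ is connected and nondegenerate zeros are isolated.

Let $\mathcal P_k$ be the space of equivariant polynomial maps $\mathcal J\to\mathcal E$ of degree at most $k$, and let $\Pi_k$ be the $L^2$ projection onto it.

**Lemma 4.** *For every large sheet and every $k\ge1$,*
$$
\mathbb E|\hat s-\Pi_k\hat s|^2\le C\delta^{-4}k^{-1}+C\delta^{-2}\varepsilon_N. \tag{4}
$$

*Proof.* Fix $\gamma\in\mathcal G$. Each factor of $\gamma$ is the exponential of an antisymmetric matrix of operator norm at most $\pi$. There is therefore a path $(\gamma_t)_{0\le t\le1}$ from the identity to $\gamma$ which, by multilinearity, satisfies
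$$
\|\gamma_tJ-\gamma_uJ\|\le\pi L\,|t-u|\,\|J\| .
$$

Take a grid in $[0,1]$ that contains $0$, has mesh at most $\rho/(4\pi LR)$, and has at most $C\delta^{-2}$ points. Each $\gamma_tJ$ has the law of $J$. By (3), outside an event of probability $C\delta^{-2}\varepsilon_N$, we have $\gamma_tJ\in\Omega^{\rho/4}$ at every grid point. In that case $\|J\|\le R$, and so $\gamma_tJ\in\Omega^{\rho/2}$ for all $t$.

Then $t\mapsto\gamma_t^{-1}\hat s(\gamma_tJ)$ is a continuous path of nondegenerate zeros of the single map $F(\cdot;J)$. Such a path is constant. Hence
$$
\mathbb E|\gamma^{-1}\hat s(\gamma J)-\hat s(J)|^2\le C\delta^{-2}\varepsilon_N .
$$
Averaging over Haar measure gives the same bound for $\mathbb E|\hat s-\Pi\hat s|^2$, where $\Pi$ is the orthogonal projection onto equivariant maps.

By (A3), $\mathcal D(\hat s)\le C\delta^{-4}$. The Hermite components of $\hat s$ of degree above $k$ thus have total weight at most $C\delta^{-4}/k$. Hermite truncation commutes with $\Pi$, and their product is $\Pi_k$. Adding the two errors proves (4). ∎

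**Proposition 5.** *Fix $\delta$. For large $N$ there are $m\le C_\delta$ large sheets whose cut-off extensions $s_1,\dots,s_m$ satisfy*
$$
\mathbb P\big(J\in\Omega,\ s(J)\notin\{s_1(J),\dots,s_m(J)\}\big)\le\varepsilon_N\qquad\text{for every sheet }(\Omega,s). \tag{5}
$$

*Proof.* Take two large sheets $(\Omega,s)$ and $(\Omega',s')$. At each point of $\Omega^{\rho/2}\cap\Omega'^{\rho/2}$, Lemma 2(ii) shows that either $s=s'$ or $|s-s'|>r/2$.

Let $A$ be the subset of $\Omega^{\rho/4}\cap\Omega'^{\rho/4}$ on which they agree. On $A^{\rho/4}$ we have $|s-s'|\le\Lambda\rho/2<r/2$, so they agree there too. There are two cases.

- If $\mathbb P(A)\ge\varepsilon_N$, then (A1) gives $\mathbb P(\hat s=\hat s')\ge1-\varepsilon_N$.
- Otherwise (3) gives $\|\hat s-\hat s'\|_{L^2}\ge\frac r2(1-3\varepsilon_N)^{1/2}\ge r/3$.

Now consider any family of large sheets with mutual $L^2$ distances at least $r/3$. By Lemma 4 we can choose $k=k(\delta)$ so that, for large $N$, each is within $r/12$ of its projection onto $\mathcal P_k$. The projections are $r/6$-separated and have norm at most $R$. The family therefore has at most $(1+12R/r)^{\dim\mathcal P_k}$ members. By (A4), this is bounded independently of $N$.

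Choose a maximal such family, which is empty if there are no large sheets. Every large sheet is at distance less than $r/3$ from some member, and so agrees with it with probability at least $1-\varepsilon_N$. This proves (5) for large sheets. For the other sheets, (5) follows from $\mathbb P(\Omega)<\varepsilon_N$. ∎

These are the maps of Theorem 1. Part (a) follows from (3) and (4).

### 2.4 Vanishing weight of non-adiabatic zeros

Part (b) follows from the next proposition, in which $\delta$ and $\eta$ may depend on $N$.

**Proposition 6.** *Suppose that $0<\eta\le r$, that $\delta^2\eta^2N\ge C\log N$, and that a finite, possibly empty, list of maps satisfies (5). Then the conclusions of Theorem 1(b) hold for this list.*

*Proof.* Write $\mathcal N^{(j)}=\mathcal N_{U^{j\eta/3}}$ for $j=1,2,3$. These three sets lie in $\mathcal M_{\delta/2}$. Let $J'$ be an independent copy of $J$, and put
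$$
J_\theta=J\cos\theta+J'\sin\theta,\qquad \dot J_\theta=-J\sin\theta+J'\cos\theta,\qquad 0\le\theta\le\pi/2 .
$$
For each $\theta$, the vectors $J_\theta$ and $\dot J_\theta$ are independent standard Gaussians.

Let $\phi(X)=\operatorname{dist}(X,U)$. Every zero counted by $\mathcal N_U(J)$ continues along $J_\theta$ for as long as $\phi\le\eta/3$, and distinct zeros stay distinct. Call the zero *lost* if $\phi$ reaches $\eta/3$ at some $\theta\le\pi/2$, and *kept* otherwise.

**Step 1: the count along the path.** Let $t=\eta/(6\Lambda)$. If $\|J-\tilde J\|\le t$, continuation moves a pair by at most $\eta/3$. It is injective, since distinct zeros in $\mathcal M_{\delta/2}$ over the same disorder are more than $r$ apart. Thus
$$
\mathcal N^{(j)}(J)\le\mathcal N^{(j+1)}(\tilde J),\qquad j=1,2 .
$$

Let $\nu$ be a median of $\mathcal N^{(2)}$. By (A1), the $t/2$-neighborhoods of $\{\mathcal N^{(2)}\le\nu\}$ and $\{\mathcal N^{(2)}\ge\nu\}$ each have probability at least $1-2e^{-t^2N/16}$. By (A2), the path has speed at most $C$ except with probability $2e^{-N}$. A union bound over a grid of $C/t$ angles shows that
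$$
\mathcal N^{(1)}(J_\theta)\le\nu\le\mathcal N^{(3)}(J)\qquad\text{for all }\theta \tag{6}
$$
with probability at least $1-e^{-c\delta^2\eta^2N}$.

**Step 2: kept zeros.** A kept zero ends at a pair $(z',J')\in U^{\eta/3}$. Both $J$ and $J'$ then have norm at most $R$, so the pair moves at speed at most $4\Lambda R$.

Read its path backwards on a fixed, sufficiently fine grid $\pi/2=\theta_0>\dots>\theta_n=0$. It is a chain as in Lemma 3, with $z_0=z'$, $Y_j=J'\sin\theta_j$ and $b_j=\cos\theta_j$. Condition on $J'$ and apply (5) to each possible $z'$. This gives
$$
\mathbb E\big[\#\{\text{kept non-adiabatic zeros}\}\,\big|\,J'\big]\le\varepsilon_N\,\mathcal N^{(1)}(J'). \tag{7}
$$

**Step 3: lost zeros.** The nondegenerate zeros are covered by countably many smooth local branches $J\mapsto z(J)$. By Rademacher's theorem, for almost every $J$ the function $\phi(z(J),J)$ has a Euclidean gradient $g(z,J)$ on every branch. At points of $\mathcal M_{\delta/2}$, Lemma 2 gives
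$$
|g(z,J)|\le\sigma:=2\Lambda/\sqrt N .
$$

By Fubini's theorem, almost surely $d\phi/d\theta=g\cdot\dot J_\theta$ for almost every $\theta$, on every branch. A lost zero gains $\eta/3$ in $\phi$ within time $\pi/2$. Up to its time of loss it therefore has
$$
\int\Big(g\cdot\dot J_\theta-\frac{\eta}{3\pi}\Big)_+d\theta\ge\frac\eta6 .
$$
Summing over lost zeros gives
$$
\#\{\text{lost zeros}\}\le\frac6\eta\int_0^{\pi/2}\sum_{z:\,(z,J_\theta)\in U^{\eta/3}}\Big(g(z,J_\theta)\cdot\dot J_\theta-\frac{\eta}{3\pi}\Big)_+d\theta. \tag{8}
$$

Given $J_\theta$, each scalar product in (8) is a centered Gaussian of variance at most $\sigma^2$. The conditional expectation of the sum is thus at most
$$
\mathcal N^{(1)}(J_\theta)\;\sigma\exp\Big(-\frac{\eta^2}{18\pi^2\sigma^2}\Big). \tag{9}
$$

**Step 4: conclusion.** Taking expectations in (7)–(9) proves (2) in expectation. The assumption $\delta^2\eta^2N\ge C\log N$ absorbs the prefactors.

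On the event (6), we may insert the indicator of $\{\mathcal N^{(1)}(J')\le\nu\}$ in (7), and that of $\{\mathcal N^{(1)}(J_\theta)\le\nu\}$ under the integral in (8). The conditional estimates are unaffected. Hence
$$
\mathbb E\big[\mathcal N'_U(J);\ (6)\text{ holds}\big]\le\nu\,e^{-c\delta^2\eta^2N}.
$$
Markov's inequality and the second half of (6) give (2), with a smaller $c$. If $\nu=0$, the same bound shows that $\mathcal N'_U=0$ almost surely on (6). ∎

### 2.5 Algorithms

*Proof of Theorem 1(c).* Put $\epsilon=r/16$. Let $S$ be the set of $J$ for which $\mathcal A(J)$ is within $\epsilon$ of a non-adiabatic $\delta$-gapped zero. That zero is unique by Lemma 2(ii). Suppose that $u=\mathbb P(S)>0$.

Let $J_0,J_1,\dots$ be the stationary Gaussian Markov chain with one-step correlation $e^{-\tau}$. Call a step *good* if both of its ends lie in $S$ and
$$
|\mathcal A(J_{j+1})-\mathcal A(J_j)|\le\epsilon,\qquad\|J_{j+1}-J_j\|\le\epsilon .
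$$
We bound the probability of a long run of good steps from both sides.

**Lower bound.** By (A3), both ends of a step lie in $S$ with probability at least $u^2$. By (A2), (A3) and Markov's inequality, the other two conditions fail with total probability at most $2\tau(\mathcal D(\mathcal A)+C)/\epsilon^2$. Choose
$$
\tau=\frac{u^2\epsilon^2}{4(\mathcal D(\mathcal A)+C)},
$$
so that a step is good with probability at least $u^2/2$.

The operator $Tf(J_0)=\mathbb E[\mathbf 1_{\rm good}f(J_1)\mid J_0]$ is self-adjoint. For even $n$, Jensen's inequality for its spectral measure gives
$$
\mathbb P(\text{the first }n\text{ steps are good})=\langle1,T^n1\rangle\ge\langle1,T1\rangle^n\ge(u^2/2)^n. \tag{10}
$$

**Upper bound.** Take the least even $n$ for which $\beta=e^{-n\tau}$ is below a sufficiently small constant depending on $\delta$. Then $n\le C_\delta(1+\mathcal D(\mathcal A))/u^2$.

Define a standard Gaussian $J'$ by $J_n=\beta J_0+\sqrt{1-\beta^2}\,J'$. Gaussian regression gives $J_j=Y_j+b_jJ'$, where $(Y_j)_{j\le n}$ is independent of $J'$, $|b_j|\le1$ and $b_0=0$.

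If all $n$ steps are good, the zeros $z_j$ found by $\mathcal A$ form a chain with steps at most $4\epsilon=r/4$. Moreover $\|J'-J_n\|\le2R\beta$. We can thus append one more step, the continuation $z_{n+1}$ of $z_n$ to $J'$.

Condition on $(Y_j)$, which determines $z_0$. By Lemma 3 and (5), the probability that all steps are good and $z_{n+1}$ differs from every $s_i(J')$ is at most $\varepsilon_N$.

Suppose instead that $z_{n+1}=s_i(J')$. Then $|z_n-s_i(J_n)|\le C_\delta\beta\le r$. If $s_i(J_n)$ were a zero, Lemma 2(ii) would give $z_n=s_i(J_n)$, contrary to $J_n\in S$. So some $s_i(J_n)$ fails to be a zero, which has probability at most $m\varepsilon_N$.

Together with (10), this gives $(u^2/2)^n\le(m+1)\varepsilon_N$. Since $\log(2/u^2)\le2/u$, we obtain $u^3\le C_\delta(1+\mathcal D(\mathcal A))/N$. ∎

### 2.6 Interpretation of the adiabatic points

This subsection relates the theorem to the language of [1] and is not used in the proofs.

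In [1], unbroken supersymmetry means three things. The Hessian has no spectral weight at zero ($Q_\Psi=0$). The mean response to a field equals the mean inverse curvature ($Q_\Pi=Q_\Phi$). The complexity has no curvature with respect to that field ($Q_\Theta=0$).

Adiabatic points have the geometric counterparts of all three properties. They are gapped. They respond to a perturbation by moving, with $Ds=-(\partial_zF)^{-1}\partial_JF$. On a set of disorders of overwhelming probability, they are neither created nor destroyed. Theorem 1 says that an isotropic system has only boundedly many such points, and that no other gapped population can dominate its own neighborhood.

## 3 Application to models

### 3.1 Landscapes on the sphere

Write $H(\sqrt N x)=Nh(x;J)$ with $|x|=1$. The Riemannian Hessian $K$ of $h$ on the unit sphere equals that of $H$ on the sphere of radius $\sqrt N$. The *gap* of a stationary point is the least absolute value of an eigenvalue of $K$.

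Call $h:\mathbb R^N\times\mathcal J\to\mathbb R$ an *isotropic landscape* if:

- $\mathbb R^N$ and $\mathcal J$ carry an action as in (H1), under which $h$ is invariant;
- $h$ is $C^3$, and its derivatives of orders one to three are bounded on every ball $|x|+\|J\|\le R$, uniformly in $N$.

From here on, constants may depend on the model.

Let $O(x;J)$ be a finite list of observables, Lipschitz on such balls uniformly in $N$. Examples are the energy density, the radial reaction and the overlap with a signal. For a closed set $W$, let $\mathcal N_k(a,W)$ count the stationary points with index $k$, gap at least $a$, and $O\in W$. Let $W^\eta$ be the closed $\eta$-neighborhood of $W$.

**Corollary 7.** *For an isotropic landscape and fixed $0<\eta<a\le1$, there are $C_a$ and $c_{a,\eta}>0$ such that, for large $N$, with probability at least $1-e^{-c_{a,\eta}N}$,*
$$
\mathcal N_k(a,W)\le C_a+e^{-c_{a,\eta}N}\,\mathcal N_k(a-\eta,W^\eta)\qquad\text{for all }k. \tag{11}
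$$

*Proof.* Put $z=(x,\lambda)$ and
$$
F=\big(\partial_xh-\lambda x,\ \tfrac12(1-|x|^2)\big).
$$
Choose $R_0$ with $\mathbb P(\|J\|>R_0)\le e^{-N}$. At a zero we have $\lambda=x\cdot\partial_xh$. We can therefore choose $R$ so that every zero with $\|J\|\le R_0$ has norm at most $R-1$. Then (H2) holds.

To invert $\partial_zF$, its last row gives the normal component of the variation of $x$. The tangential rows then give the tangential component through $K^{-1}$, and the remaining row gives the variation of $\lambda$. Hence
$$
\|(\partial_zF)^{-1}\|_{\rm op}\le C\big(1+\|K^{-1}\|_{\rm op}\big).
$$

Let $U$ be the set of pairs with $\|J\|\le R_0$ that are counted on the left of (11). It is a closed subset of $\mathcal M_\delta$ with $\delta=ca$. The ordered eigenvalues of $K$ are Lipschitz in $(x,J)$, as one sees by identifying nearby tangent spaces through a rotation. Every pair in $U^{c\eta}$ is therefore counted on the right of (11). Apply Theorem 1(b), and take a union bound over $k$. ∎

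With no constraint on $O$, this is (1). It has three consequences.

1. **Typical points are marginal.** Suppose that the number of nondegenerate points of index $k=k(N)$ is finite and diverges in probability. Then the gap of a uniformly chosen one tends to zero in probability. If the number is exponentially large, the fraction with gap at least $a$ is exponentially small.
2. **The complexity obeys a maximum principle.** If a gapped population is exponentially large, then any fixed widening of its window in $(a,O)$ strictly increases its growth rate. This holds for quenched and for annealed counts.
3. **Subexponential counts leave boundedly many gapped points.** If the number of minima is $e^{o(N)}$, then with high probability every minimum with gap at least $a$ is adiabatic. A related and more detailed result for multi-species spin glasses with zero annealed complexity is proved in [16].

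Gradient flow for time $T$ from a fixed initial point is $Ce^{CT}$-Lipschitz in $J$ on $\|J\|\le R_0+1$, by Grönwall's inequality. After a cutoff in $\|J\|$, it has $\mathcal D\le Ce^{CT}$. By Theorem 1(c), at any given time $T\le c\log N$ it is near a non-adiabatic gapped point with probability $o(1)$.

### 3.2 Spherical spin glasses, spikes and least squares

Let $f(q)=\sum_p\gamma_p^2q^p$ be a polynomial. The mixed spherical spin glass, with orthonormal signal directions $u_1,\dots,u_\ell$ and a fixed smooth function $\psi$, is
$$
h(x)=N^{-1/2}\sum_p\gamma_p\langle J_p,x^{\otimes p}\rangle+\psi(x\cdot u_1,\dots,x\cdot u_\ell). \tag{12}
$$
Its symmetry group is $SO(N-\ell)$. Splitting $\mathbb R^N=\mathbb R^{N-\ell}\oplus\mathbb R^\ell$ breaks each tensor into boundedly many blocks of the kind allowed in (H1).

The canyon landscape of [1], with $M/N\to\alpha\in(0,\infty)$ and a target $v\in\mathbb R^M$ of bounded norm, is
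$$
h(x)=\tfrac12|V(x)-v|^2,\qquad V(x)=N^{-1/2}\sum_p\gamma_pJ_p[\,\cdot\,,x^{\otimes p}]\in\mathbb R^M. \tag{13}
$$
Its symmetry group is $SO(N)\times SO(M-1)$, where the second factor fixes $v$.

In both models, each contraction of a tensor with vectors is bounded by the injective norm. The derivative bounds follow from the product rule. Corollary 7 thus applies for every polynomial $f$ and every signal, load and target. No assumption about replica symmetry is needed.

### 3.3 Models without a field

In the following cases there are no adiabatic points.

**Theorem 8.** *Consider (12) without a signal ($\ell=0$), or (13).*

*(a) If $f(0)=f'(0)=0$, then $m=0$ in Theorem 1 for large $N$, and (11) holds with $C_a=0$.*

*(b) If $f$ is even and $C(\log N/N)^{1/4}\le a\le1$, then with probability at least $1-e^{-ca^4N}$,*
$$
\mathcal N_k(a)\le e^{-ca^4N}\,\mathcal N_k(a/2)\qquad\text{for all }k .
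$$

*Proof of (a).* Suppose that a large sheet exists, and let $x(J)$ be the $\mathbb R^N$ component of $\hat s$. For a copy $J^t$ having correlation $t$ with $J$, put
$$
q(t)=\mathbb E\,x(J)\cdot x(J^t).
$$
This is nonnegative by (A3), and $q(1)=1-o(1)$ by (3). An equivariant map into $\mathbb R^N$ has mean zero. The bound on $\hat s-\Pi\hat s$ in the proof of Lemma 4 therefore gives $q(0)=|\mathbb Ex|^2=o(1)$.

Take two zeros $X,X'$ of norm at most $R$, with overlap $Q=x\cdot x'$. We claim that, in nuclear norm and with Euclidean adjoints,
$$
\big\|\partial_JF(X)\,\partial_JF(X')^{T}\big\|_1\le C\big(|Q|+N^{-1}\big). \tag{14}
$$

For (12), the nonzero block of this matrix is $N^{-1}\big(f'(Q)I+f''(Q)x'x^T\big)$.

For (13), put $w=V(x)-v$. A change $\Delta V$ of the field changes $\partial_xh$, to first order, by $(\partial_xV)^T\Delta V+(\partial_x\Delta V)^Tw$. The nonzero block is therefore
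$$
N^{-1}f(Q)\,(\partial_xV)(X)^T(\partial_xV)(X')+N^{-1}f'(Q)\,(w\cdot w')\,I,
$$
plus terms of bounded rank and norm $O(1/N)$. In both cases (14) follows from $f(0)=f'(0)=0$.

On $\Omega^{\rho/4}$ we have $D\hat s=-(\partial_zF)^{-1}\partial_JF$, with $\|(\partial_zF)^{-1}\|_{\rm op}\le4/\delta$. Almost everywhere else, $\|D\hat s\|_{\rm HS}\le C_\delta$. By (A3), (3) and (14),
$$
q'(t)\le C_\delta\,\mathbb E|x(J)\cdot x(J^t)|+o(1).
$$
The overlap has variance at most $C_\delta/N$, by the Gaussian Poincaré inequality. Thus $q'(t)\le C_\delta q(t)+o(1)$, uniformly in $t$. Grönwall's inequality gives $q(1)=o(1)$, which is a contradiction.

*Proof of (b).* Every block of $J$ has an even number of slots on which $SO(N)$ acts. The $x$ component of a homogeneous equivariant polynomial of degree at most $k$ is then an invariant tensor with an odd number of such slots, at most $Lk+1$. By (A4) it vanishes if $Lk+1<N$.

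Take $k=\lfloor N/(2L)\rfloor$ in Lemma 4. A large sheet would satisfy
$$
1-\varepsilon_N\le\mathbb E|x(J)|^2\le C\delta^{-4}N^{-1}+C\delta^{-2}\varepsilon_N .
$$
This is impossible when $\delta^4N\ge C\log N$. In that range there are no large sheets, so the empty list satisfies (5). Repeat the proof of Corollary 7 using Proposition 6, with $\delta$ and $\eta$ small constant multiples of $a$. ∎

Part (a) gives lower bounds on typical counts without a second moment. Outside an event of exponentially small probability, a single point with gap $a$ forces at least $e^{c_{a,\eta}N}$ points of the same index, with gap at least $a-\eta$ and energy density within $\eta$ of its own. It also shows that algorithms with $\mathcal D=o(N)$ find no gapped stationary point of any index, with high probability.

Part (b) shows that, for every index that occurs, almost all nondegenerate points have gap $O((\log N/N)^{1/4})$.

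### 3.4 Non-gradient flows

The supersymmetric treatment of non-gradient flows is left to future work in [1]. Theorem 1 applies to them as it stands. Take
$$
\dot x=G(x)-(x\cdot G(x))\,x,\qquad G(x)=N^{-1/2}\sum_p\gamma_pJ_p[\,\cdot\,,x^{\otimes p}]\in\mathbb R^N,
$$
with a finite sum. One may add to $G$ the gradient of an independent landscape (12).

Let $K$ be the linearization on the tangent space at an equilibrium. Its stability margin is
$$
\min_{\operatorname{Re}\zeta\ge0}\sigma_{\min}(\zeta-K).
$$
This is positive exactly when the equilibrium is linearly stable. It is Lipschitz in $K$ and at most $\sigma_{\min}(K)$.

The inversion of $\partial_zF$ in the proof of Corollary 7 did not use symmetry of $K$. That proof therefore gives (1) for the number of equilibria with margin at least $a$. If the number of linearly stable equilibria diverges, almost all of them have a margin tending to zero.

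## 4 Conclusions

In smooth isotropic systems driven by boundedly many Gaussian tensors, gapped stationary points are of two kinds. Boundedly many are adiabatic and are approximated by simple functions of the disorder. The rest are exponentially outnumbered by less stable points and are out of reach of algorithms with sensitivity $o(N)$. Both conclusions follow from the bound on the number of large sheets.

That bound needs the symmetry. If one freezes a landscape with exponentially many gapped minima and adds a sufficiently weak random perturbation, every such minimum defines a large sheet. The perceptron and the Sherrington–Kirkpatrick model have only a discrete symmetry in their pattern or spin index, and are not covered. This is consistent with the supersymmetric solution of positive complexity that [1] finds for the perceptron.

The theorem does not give the value of the complexity. It also guarantees only one soft mode, so it does not distinguish an isolated zero eigenvalue from a bulk spectrum that reaches zero. Both are predicted to occur in isotropic models [1, 17], and deciding between them will require more information about the model.

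## Appendix A. Gaussian and invariant-theoretic facts

**(A1) Concentration** [18]. For a standard Gaussian vector and Borel sets $A,A'$ at Euclidean distance $d$, we have $\mathbb P(A)\mathbb P(A')\le e^{-d^2/4}$. Since $\|J\|\le|J|/\sqrt N$,
$$
\mathbb P(A)\,\big(1-\mathbb P(A^t)\big)\le e^{-t^2N/4}.
$$

**(A2) Norms.** Under (H1), $\mathbb E\|J\|^2\le C$ and $\mathbb P(\|J\|>C)\le e^{-N}$. To see this, restrict each unit vector in the definition of $\|J\|$ to a $1/(2L)$-net. This changes the norm by at most a factor of two. What remains is $N^{-1/2}$ times a maximum of $e^{CN}$ standard Gaussians.

**(A3) Hermite expansions** [19]. Write $g=\sum_kg_k$ for the Hermite expansion of a square-integrable, vector-valued function. If $J^t$ has correlation $t\in[0,1]$ with $J$, then
$$
\mathbb E\,g(J)\cdot g(J^t)=\sum_kt^k\,\mathbb E|g_k|^2 .
$$
For $g$ in the Gaussian Sobolev space, the derivative of this expression in $t$ is $\mathbb E\operatorname{tr}[Dg(J)Dg(J^t)^T]$, and $\mathcal D(g)=\sum_kk\,\mathbb E|g_k|^2$. In particular,
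$$
\mathbb E|g(J)-g(J^t)|^2\le2\tau\,\mathcal D(g)\qquad\text{for }t=e^{-\tau}.
$$
If $g:\mathcal J\to\mathcal E$ is $A$-Lipschitz for $\|\cdot\|$, its Euclidean derivative has operator norm at most $A/\sqrt N$ and rank at most $L^2N$. Hence $\mathcal D(g)\le L^2A^2$.

**(A4) Invariants** [20]. For $j<n$, the $SO(n)$-invariant tensors in $(\mathbb R^n)^{\otimes j}$ are spanned by the pairings of the $j$ slots. There are none when $j$ is odd. For a product of groups, the invariants are spanned by tensor products of such pairings.

The space $\mathcal P_k$ embeds in the invariants of $\bigoplus_{j\le k}\mathcal E\otimes\mathcal J^{\otimes j}$. Its dimension is therefore bounded in terms of $k$ and $L$ alone, once $N/L>Lk+1$.
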